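# Sharp smoothed rates for cyclic, shuffled and random Dykstra algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dykstra's algorithm for projecting a point of bounded norm onto the intersection of $m\ge2$ closed convex sets in $\mathbb R^n$, $n\ge 2$, that contain the unit ball. Necoara and Fercoq claimed that its random variant always converges linearly in this setting, and later withdrew the claim. We determine the best linear rate that can be guaranteed once the sets undergo independent Gaussian translations of sufficiently small standard deviation $\rho$. The rate is measured by the asymptotic number of passes needed to divide the error by $e$, averaged over translations shorter than $1/2$. Put $\nu=\min(m,n)$ and $\ell=\sqrt{\ln(em/\nu)}$. Up to constant factors, its worst value is $(\sqrt n+\nu^{3/2}\ell)/\rho$ for the original cyclic algorithm, $(\sqrt n+\nu\ell)/\rho$ if the order is shuffled once, and $(\sqrt n+\sqrt{\ln m})/\rho$ under independent sampling. Thus the guarantee for the random algorithm does not extend to either periodic order, and we identify the loss for all $m$ and $n$. The lower bounds are attained by polyhedral sets from the standard starting point, while the matching upper bounds need no polyhedrality, smoothness or strict complementarity.

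## 1 Introduction

Given closed convex sets $X_1,\dots,X_m\subseteq\mathbb R^n$ and a point $v$, the best approximation problem is
$$\min_{x\in\mathbb R^n}\ \tfrac12\|x-v\|^2\quad\text{s.t.}\quad x\in\bigcap_{i=1}^m X_i. \tag{1}$$
Dykstra's algorithm [2] solves it by projecting onto one set at a time, and coincides with block coordinate descent on the dual [7]. For halfspaces it reduces to Hildreth's method, which covers dual coordinate ascent for hard margin support vector machines.

The cyclic algorithm converges linearly on polyhedral sets [4]. Necoara and Fercoq [9] asked whether this extends to general sets. They stated that Slater's condition implies quadratic growth of the dual, and hence linear convergence when the sets are sampled at random. Their erratum [10] reports that this is false. Wang and Pong [17] obtain linear convergence for $C^{1,1}$-cone reducible sets under a relative interior condition and a genericity condition on $v$, and show that some of their assumptions cannot be dropped. Park [13] gives a variational formula for the sharp contraction factor of one cycle.

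Our goal is to find how good a linear rate can be guaranteed for *arbitrary* convex sets satisfying a quantitative Slater condition, and how much of it survives for the original cyclic method. Since some instances must be excluded, we use smoothed analysis [15]: an adversary chooses the sets, and then each set is translated by a small Gaussian vector. Translations tilt the dual function linearly. That almost every tilt is well behaved follows from classical differentiability theorems, as in [5, 6], and we do not count this qualitative fact as a contribution. See [3] for smoothed complexity bounds for other continuous methods.

The closest earlier lower bound is due to Sun and Ye [16]. They show that cyclic coordinate descent on an equicorrelated quadratic in $N$ variables can be of order $N^2$ times slower than random coordinate descent. After smoothing, the exponent is different, and the worst case for the cyclic order calls for a different example. Our contributions are the following.

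(i) We construct halfspaces on which, with constant probability, the cyclic algorithm needs order $\nu^{3/2}\ell/\rho$ passes per digit asymptotically. The Gram matrix of their distinct normals is circulant and has exactly two small eigenvalues. For an order shuffled once, the matrix of [16] yields $\nu\ell/\rho$.

(ii) We prove that no convex sets containing the unit ball are worse in expectation, for bounded $v$, apart from an additive term $\sqrt n/\rho$ which is also attained. In particular, when $m\ge n$, halfspaces are already the worst case for both periodic orders.

(iii) For comparison, we show that the exact order for the Random Dykstra algorithm of [9] is $(\sqrt n+\sqrt{\ln m})/\rho$.

The upper bounds in (ii) do not follow from a quadratic growth constant, since this route loses a factor $\nu^2$. We instead bound the interaction between the Hessian of the value function and the skew matrix that encodes the order. All our rates are asymptotic, and we do not bound the initial transient. We do not treat acceleration, or reshuffling at every pass.

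*Notation.* We write $\Pi_X$ for the projection onto $X$ and $\operatorname{supp}_X$ for its support function. For $y=(y_1;\dots;y_m)\in\mathbb R^{mn}$ we put $\|y\|_1=\sum_i\|y_i\|$. The Frobenius norm is $\|\cdot\|_F$, the conjugate transpose of $h$ is $h^*$, and $s\wedge t=\min(s,t)$. Throughout, $m,n\geq 2$, $\nu=\min(m,n)$ and $\ell=\sqrt{\ln(em/\nu)}$. The letters $c,C$ denote positive absolute constants.

## 2 Preliminaries

An extra parameter $q$ lets us treat halfspaces ($q=1$) and general sets ($q=n$) together.

**Definition 1 (Instances).** For $1\le q\le n$ and $R\ge1$, the class $\mathcal P(m,n,q,R)$ consists of the problems (1) in which $\|v\|\le R$, every $X_i$ contains the unit ball centered at $0$, and $X_i=X_i+V_i^\perp$ for some subspace $V_i$ of dimension at most $q$.

We replace $X_i$ by $X_i+a_i$, where $a=\rho\xi$ and $\xi$ is standard Gaussian in $\mathbb R^{mn}$. Slater's condition is preserved on the event
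$$G=\{\max_i\|\Pi_{V_i}a_i\|<1/2\}.$$
Gaussian concentration and Markov's inequality give
$$\mathbb E\max_i\|\Pi_{V_i}\xi_i\|\le w:=\sqrt q+\sqrt{2\ln m},\qquad \mathbb P(G^c)\le2\rho w. \tag{2}$$

Let $P_i=\mathrm{Id}-\Pi_{X_i}$. Dykstra's algorithm starts from $y^0=0$ and at step $k$ changes a single block $i=i_k$:
$$y_i^{k+1}=P_i\Big(v-\sum_{j\ne i}y_j^k-a_i\Big),\qquad x^k=v-\sum_jy_j^k. \tag{3}$$
We consider three rules for $i_k$, all independent of $a$. The *cyclic* rule repeats the order $1,\dots,m$. The *shuffled* rule draws one uniform permutation and repeats it. The *random* rule draws independent uniform indices.

**Definition 2 (Rate).** Let $x^*$ solve the translated problem. The asymptotic number of passes needed to divide the error by $e$ is
$$\tau=\inf\{t>0:\ \|x^k-x^*\|=O(\exp(-k/(mt)))\}.$$

Define
$$D_{\rm ran}=\sqrt q+\sqrt{\ln m}\ \le\ D_{\rm shuf}=\sqrt q+\nu\ell\ \le\ D_{\rm cyc}=\sqrt q+\nu^{3/2}\ell .$$

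**Theorem 1.** *Fix one of the three rules and let $D$ be the corresponding quantity.*

*(i) If $0<\rho\le1$, every instance in $\mathcal P(m,n,q,R)$ satisfies $\mathbb E[\tau\mathbf 1_G]\le CR^2D/\rho$.*

*(ii) If $0<\rho\le c/D_{\rm cyc}$, there is a polyhedral instance in $\mathcal P(m,n,q,5)$, depending on $\rho$ and on the rule, such that $\mathbb P(G\text{ and }\tau\ge cD/\rho)\ge1/10$.*

For fixed $R\ge5$ and small $\rho$, the dependence on $m,n,q$ and $\rho$ is therefore exact. We make no such claim for the factor $R^2$. We shall use four classical facts.

**(A)** For a finite convex function, at almost every point the gradient exists and is differentiable relative to its domain. Its derivative there is symmetric positive semidefinite, and the second order Taylor expansion holds [14, Chapter 13].

**(B)** Suppose a map is differentiable at a fixed point $\bar y$, with Jacobian of spectral radius $r<1$. Then every orbit converging to $\bar y$ satisfies $\limsup_k\|y^k-\bar y\|^{1/k}\le r$ [12, Section 10.1].

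**(C)** For a smooth vector field $U(\xi)$ that is bounded together with its derivatives [11, Section 1.3],
$$\mathbb E\operatorname{div}U=\mathbb E\langle\xi,U\rangle,\qquad \mathbb E(\langle\xi,U\rangle-\operatorname{div}U)^2=\mathbb E\|U\|^2+\mathbb E\operatorname{tr}\big((\nabla U)^2\big).$$

**(D)** The maximum of $l$ independent standard normal variables has variance at most $C/\ln(el)$, see [1].

## 3 Dual formulation and properties

Step (3) minimizes over the block $y_i$ the dual function
$$d_a(y)=\tfrac12\Big\|v-\sum_iy_i\Big\|^2-\tfrac12\|v\|^2+\sum_i\big(\operatorname{supp}_{X_i}(y_i)+\langle a_i,y_i\rangle\big).$$
This function is finite only if $y_i\in V_i$ for all $i$.

Put $\Lambda=R^2$ and $K_0=\{\|y\|_1\le\Lambda\}$. For a closed convex set $K$ with $0\in K\subseteq K_0$, let
$$p_K(a)=-\min_{y\in K}d_a(y).$$
The function $p_K$ is convex and Lipschitz, and $-y\in\partial p_K(a)$ for every minimizer $y$. Hence, for almost every $a$, the minimizer is unique and equals $y^K=-\nabla p_K(a)$, and $B_K=\nabla^2p_K(a)$ exists by (A). Only countably many sets $K$ will occur, so we discard the exceptional $a$ once and for all.

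For $K=K_0$ we write $p$, $\bar y$ and $B$, and we call $I=\{i:\bar y_i\ne0\}$ the active set. Let $\nu'=\min(m,n+1)\le3\nu/2$.

**Lemma 1.** *The following hold for almost every $a$.*

*(i) We have $|I|\le\nu'$. If $K=K_0\cap\{\|y_i\|\le r\}$, then $y^K$ has at most $\nu'$ nonzero blocks besides the $i$th.*

*(ii) The block rows of $B$ outside $I$ vanish.*

*(iii) On $G$, the point $\bar y$ is the unique minimizer of $d_a$ and $\|\bar y\|_1<\Lambda$. Its nonzero blocks are linearly independent, so $|I|\le\nu$. Moreover, $x^*=v-\sum_i\bar y_i$, and $y^k\to\bar y$ almost surely under each rule.*

*Proof.* (i) Suppose there are $n+2$ such blocks $y_j$. Choose numbers $t_j$, not all zero, with $\sum t_jy_j=0$ and $\sum t_j\|y_j\|=0$. Replacing $y_j$ by $(1+st_j)y_j$ preserves feasibility for small $|s|$, and $d_a$ is affine in $s$. This contradicts uniqueness.

(ii) The derivative of $a\mapsto\bar y_i$, when it exists, vanishes at the density points of $\{a:\bar y_i=0\}$.

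(iii) Since $\operatorname{supp}_{X_i}(y_i)\ge\|y_i\|$, the inequality $d_a(y)\le d_a(0)=0$ implies
$$(1-\max_i\|\Pi_{V_i}a_i\|)\,\|y\|_1\le R^2/2.$$
So on $G$ this sublevel set lies in the interior of $K_0$. The argument in (i), without the equation $\sum t_j\|y_j\|=0$, now gives linear independence. The formula for $x^*$ follows from strong duality.

Each step decreases $d_a$ by at least $\frac12\|y^{k+1}-y^k\|^2$, so the squared steps have a bounded sum. Under a periodic rule, every cluster point is therefore fixed by all block updates. Under the random rule the same holds almost surely, because the conditional expectations of the squared steps are almost surely summable. Such a point minimizes $d_a$, since the nonsmooth part is separable. ∎

### 3.1 Second order estimates for the value function

For a real matrix $A$ put $F_K(A)=\|B_K^{1/2}AB_K^{1/2}\|_F$, and let $F=F_{K_0}$.

**Lemma 2.** *We have $\mathbb E\operatorname{tr}B\le\Lambda w/\rho$. For every skew matrix $A$ and every $K$ as above,*
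$$\rho^2\,\mathbb EF_K(A)^2\le\mathbb E\big[\|Ay^K\|^2-\langle\xi,Ay^K\rangle^2\big]. \tag{4}$$

*Proof.* Let $f$ be the convolution of $p_K$ with a compactly supported mollifier. It is convex, and $-\nabla f$ takes values in $K_0\cap\prod_iV_i$. By (C) and (2),
$$\rho\,\mathbb E\operatorname{tr}\nabla^2f=\mathbb E\langle\xi,\nabla f\rangle\le\Lambda w.$$
The field $U(\xi)=A\nabla f(\rho\xi)$ has zero divergence, because $A$ is skew. Also
$$\operatorname{tr}\big((\nabla U)^2\big)=-\rho^2\|(\nabla^2f)^{1/2}A(\nabla^2f)^{1/2}\|_F^2.$$
So (C) gives the analogue of (4) for $f$, with equality.

As the mollifier shrinks, $\nabla f\to-y^K$ and $\nabla^2f\to B_K$ at every point where $p_K$ has a second order expansion. Fatou's lemma on the left sides and dominated convergence on the right side of (4) finish the proof. ∎

Dropping the negative term in (4) would make all $m$ sets contribute. The next result shows that this term cancels almost all of the contribution of the inactive sets. Its resampling step is the idea behind the sampling lemma of Gärtner and Welzl [8].

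**Theorem 2.** *Let $S$ be a fixed skew matrix with blocks $s_{ij}\mathrm{Id}$, where $|s_{ij}|\le1$. Then*
$$\mathbb EF(S)^2\le36\Lambda^2\nu\ell^2/\rho^2.$$

*Proof.* We first describe the law of the inactive translations. Write $x(y)=v-\sum_jy_j$. A point $y\in K_0$ is optimal if and only if there is $\theta\ge0$ with $\theta(\|y\|_1-\Lambda)=0$ and
$$x(y)-a_j\in\partial(\operatorname{supp}_{X_j}+\theta\|\cdot\|)(y_j)\quad\text{for all } j.$$
If $y_j\ne0$, this condition implies $\langle x(y)-a_j,y_j\rangle=\operatorname{supp}_{X_j}(y_j)+\theta\|y_j\|$, which determines $\theta$. If $y=0$, then $\theta=0$. If $y_j=0$, the condition reads
$$\operatorname{dist}(x(y)-a_j,X_j)\le\theta. \tag{5}$$

For a fixed set $J$ of indices, consider the problem restricted to the blocks in $J$. Its solution and its multiplier depend only on $a_J$. Up to a null set, $I=J$ holds exactly when this solution has no zero block in $J$ and satisfies (5) for each $j\notin J$. Therefore, conditionally on $(I,a_I)$, the vector $\bar y$ is fixed, and the $a_j$ with $j\notin I$ are independent Gaussians, each conditioned on (5).

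For $j\notin I$, let $\pi_j$ be the conditional probability that a fresh copy $a_j'$ violates (5). Put $\pi_j=1$ for $j\in I$. If $j\notin I$ and $a_j'$ violates (5), then $j$ becomes active when $a_j$ is replaced by $a_j'$. Indeed, otherwise both solutions would solve the problem with $y_j=0$, which does not involve $a_j$. They would then coincide, and (5) would hold for $a_j'$. Hence $\mathbb E[\pi_j\mathbf 1_{j\notin I}]\le\mathbb P(j\in I)$, and
$$\mathbb E\sum_j\pi_j\le2\,\mathbb E|I|\le3\nu. \tag{6}$$

Let $\varphi(t)=t\ln(e/t)$, with $\varphi(0)=0$. For a standard normal $Z$ and an event $\mathcal A$ of probability $1-t>0$, we claim that
$$\operatorname{Var}(Z\mid\mathcal A)\ge1-12\varphi(t). \tag{7}$$
We may assume $0<t\le1/2$. Since $\mathbb E\exp(Z^2/4)=\sqrt2$, Jensen's inequality gives $\delta:=\mathbb E[Z^2\mathbf 1_{\mathcal A^c}]\le4\varphi(t)$. Now $\mathbb E[Z^2\mid\mathcal A]\ge1-\delta$, while $\mathbb E[Z\mid\mathcal A]^2\le t\delta/(1-t)^2\le2\delta$ by the Cauchy–Schwarz inequality. This proves (7).

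Put $U=S\bar y$, so that $\|U_j\|\le\Lambda$. Conditional independence and (7) yield
$$\mathbb E[\langle\xi,U\rangle^2\mid I,a_I]\ge\sum_{j\notin I}\|U_j\|^2(1-12\varphi(\pi_j)).$$
By (4), it follows that $\rho^2\mathbb EF(S)^2\le12\Lambda^2\,\mathbb E\sum_j\varphi(\pi_j)$. The function $\varphi$ is concave and increasing on $[0,1]$. By (6), the last expectation is at most $m\varphi(1\wedge(3\nu/m))\le3\nu\ell^2$. ∎

### 3.2 An estimate for blocks with small multipliers

For the shuffled rule we need a finer bound. For $i<j$, let $A^{ij}$ be the skew matrix with $(A^{ij}y)_i=y_j$, $(A^{ij}y)_j=-y_i$ and all other blocks of $A^{ij}y$ zero. Below, $\kappa$ ranges over $1,2,4,\dots$, and
$$J_\kappa=\{i:\|\bar y_i\|<\Lambda/\kappa\}.$$

**Theorem 3.** *We have*
$$\mathbb E\sum_\kappa\kappa\sum_{i<j,\ i,j\in J_\kappa}F(A^{ij})^2\le48\Lambda^2\nu\ell^2/\rho^2.$$

*Proof.* Fix $r=\Lambda/\kappa$. We use the minimizers of $d_a$ over $K_0$ under the following additional constraints:

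| Minimizer | Additional constraints |
|---|---|
| $y^{(i)}$ | $\lVert y_i\rVert\le r$ |
| $y^{-j}$ | $y_j=0$ |
| $\hat y$ | $\lVert y_i\rVert\le r$ and $\lVert y_j\rVert\le r$ |
| $z$ | $\lVert y_i\rVert\le r$ and $y_j=0$ |

The last two depend on the pair $(i,j)$. We repeatedly use the fact that a minimizer is unchanged by a constraint which it already satisfies.

If $i,j\in J_\kappa$, the value function defining $\hat y$ agrees with $p$ near $a$, so it has Hessian $B$ at $a$. We apply (4) to this value function and to $A^{ij}$. The integrand on the right is
$$\|\hat y_i\|^2+\|\hat y_j\|^2-(\langle\xi_i,\hat y_j\rangle-\langle\xi_j,\hat y_i\rangle)^2\le T_{ij}+T_{ji},$$
where $T_{ij}=\|\hat y_i\|^2-\langle\xi_j,\hat y_i\rangle^2\mathbf 1_{\hat y_j=0}$. Thus
$$\rho^2\,\mathbb E\sum_{i<j,\ i,j\in J_\kappa}F(A^{ij})^2\le\sum_{i\ne j}\mathbb ET_{ij}. \tag{8}$$

On $\{\hat y_j=0\}$ we have $\hat y=z$. Since $z$ is independent of $\xi_j$, the variable $\|z_i\|^2-\langle\xi_j,z_i\rangle^2$ has mean zero. Consequently,
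$$\mathbb ET_{ij}\le\mathbb E\big[(\|\hat y_i\|^2+\langle\xi_j,z_i\rangle^2)\mathbf 1_{\hat y_j\ne0}\big].$$
Put $t_0=4\ln(m/\nu)$. From $s_+\le(4/e)\exp(s/4)$ we get $\mathbb E(Z^2-t_0)_+\le3\nu/m$ for a standard normal $Z$. Hence
$$\mathbb ET_{ij}\le\mathbb E\Big[(\|\hat y_i\|^2+t_0\|z_i\|^2)\mathbf 1_{\hat y_j\ne0}+\frac{3\nu}m\|z_i\|^2\Big],\qquad\|z_i\|\le\|y_i^{-j}\|\wedge r. \tag{9}$$

Let $W_\kappa(y)=\sum_i(\|y_i\|\wedge r)^2$. We sum the terms of (9) that carry the indicator, noting that $\hat y_j\ne0$ forces $y_j^{(i)}\ne0$.

Suppose first that $\|\bar y_i\|>r$. By Lemma 1(i), at most $\nu'$ indices $j$ contribute, each at most $(1+t_0)r^2$. All such pairs together contribute at most $(1+t_0)\nu'W_\kappa(\bar y)$.

Suppose next that $\|\bar y_i\|\le r$. Then $y^{(i)}=\bar y$, so only $j\in I$ contributes. There are three kinds of terms.

- The terms $t_0\|z_i\|^2$ sum to at most $t_0\sum_{j\in I}W_\kappa(y^{-j})$.
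- If $\|\bar y_j\|\le r$, then $\hat y=\bar y$. These terms $\|\hat y_i\|^2$ sum to at most $\nu'W_\kappa(\bar y)$.
- If $\|\bar y_j\|>r$, then $\hat y_i\ne0$ forces $y_i^{(j)}\ne0$, which happens for at most $\nu'$ indices $i$. These terms $\|\hat y_i\|^2$ also sum to at most $\nu'W_\kappa(\bar y)$.

Altogether,
$$\sum_{i\ne j}\mathbb ET_{ij}\le\mathbb E\Big[(3+t_0)\nu'W_\kappa(\bar y)+t_0\sum_{j\in I}W_\kappa(y^{-j})+\frac{3\nu}m\sum_{j=1}^mW_\kappa(y^{-j})\Big].$$
Summing two geometric series gives $\sum_\kappa\kappa\,(s\wedge(\Lambda/\kappa))^2\le4\Lambda s$ for $s\ge 0$. So $\sum_\kappa\kappa W_\kappa(y)\le4\Lambda^2$ for every $y\in K_0$. The vectors $\bar y$ and $y^{-j}$ do not depend on $\kappa$. Multiplying (8) by $\kappa$ and summing, we obtain the bound
$$4\Lambda^2\big((3+2t_0)\nu'+3\nu\big)\le48\Lambda^2\nu\ell^2.\qquad∎$$

## 4 Random coordinate descent

For independent sampling, the trace bound of Lemma 2 suffices. The passage from quadratic growth to a linear rate is standard, and this part of the analysis in [9] remains valid.

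**Theorem 4.** *Under the random rule, $\tau\le4+8\|B\|$ almost surely on $G$. Hence $\mathbb E[\tau\mathbf 1_G]\le4+8\Lambda w/\rho$.*

*Proof.* Fix $M>\|B\|$ and put $\Delta(y)=d_a(y)-d_a(\bar y)$. For $y\in K_0$ and small $h$,
$$d_a(y)\ge-p(a+h)-\langle h,y\rangle\ge d_a(\bar y)+\langle\bar y-y,h\rangle-\tfrac M2\|h\|^2.$$
Taking $h=(\bar y-y)/M$ gives $\Delta(y)\ge\|y-\bar y\|^2/(2M)$ near $\bar y$. By compactness, this holds on a sublevel set $\{\Delta\le\delta\}$ with $\delta>0$.

Convexity of the quadratic part of $d_a$ gives, for every $z$,
$$\mathbb E[\Delta(y^{k+1})\mid y^k]\le\Big(1-\frac1m\Big)\Delta(y^k)+\frac1m\Big(\Delta(z)+\frac12\|z-y^k\|^2\Big).$$
With $z=\bar y$ and Lemma 1(iii), this shows that the decreasing sequence $\Delta(y^k)$ tends to zero almost surely. Once $\Delta(y^k)\le\delta$, take $z=y^k+t(\bar y-y^k)$ with $t=1/(1+2M)$. The right side is then at most $(1-t/(2m))\Delta(y^k)$.

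From that time on, $\Delta(y^k)(1-t/(2m))^{-k}$ is a nonnegative supermartingale, so it is almost surely bounded. Therefore $\tau\le4/t=4+8M$. Let $M\downarrow\|B\|$ and apply Lemma 2. ∎

## 5 Cyclic and shuffled coordinate descent

Fix an order of the sets. Let $L$ be the matrix whose $(i,j)$ block is $\mathrm{Id}$ if $j$ precedes $i$ and zero otherwise. Put $S=L-L^T$.

**Lemma 3.** *For almost every $a\in G$ and every fixed order, either $\tau=0$ or there are a unit vector $u\in\mathbb C^{mn}$ with at most $\nu$ nonzero blocks and a number $\gamma>0$ such that*
$$\Big\|\sum_iu_i\Big\|^2\le\gamma,\qquad|u^*Au|\le\gamma F(A)\ \text{ for all real }A, \tag{10}$$
$$\tau\le2+\frac12\Big(\nu+\|B\|+\frac{|u^*Su|^2}\gamma\Big). \tag{11}$$

*Proof.* Let $z_i=x^*+\bar y_i-a_i$, so that $\bar y_i=P_i(z_i)$. Then
$$a_i=v-\sum_jP_j(z_j)-\Pi_{X_i}(z_i)$$
is a Lipschitz function of $z\in\mathbb R^{mn}$, and Lipschitz maps of $\mathbb R^{mn}$ preserve null sets. This is the parametrization idea used in [6]. Apply (A) to $\frac12\operatorname{dist}^2(\cdot,X_i)$, whose gradient is $P_i$. It follows that, for almost every $a\in G$, each $P_i$ has a symmetric derivative $Q_i$ at $z_i$, with $0\preceq Q_i\preceq\mathrm{Id}$.

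Let $Q=\operatorname{diag}(Q_i)$. Differentiating the fixed point equation of (3) with respect to $a$ gives $-B=Q((L+L^T)B-\mathrm{Id})$. After transposition,
$$Q=B\big(\mathrm{Id}+(L+L^T)Q\big). \tag{12}$$

The map that performs one pass is differentiable at $\bar y$. Let $\lambda\ne0$ be an eigenvalue of its Jacobian, with unit eigenvector $u$. Linearizing (3) gives
$$u=Qf,\qquad f=-Lu-\lambda^{-1}L^Tu.$$
By (12) we have $u=Bh$, where
$$h=f+(L+L^T)u=(1-\lambda^{-1})L^Tu.$$
In particular, $u$ has at most $\nu$ nonzero blocks, by Lemma 1.

Put $\gamma=u^*h=h^*Bh$ and $\epsilon=\|\sum_iu_i\|^2\le\nu$. From $1=\|Bh\|^2\le\|B\|\gamma$ we get $\gamma>0$ and $1/\gamma\le\|B\|$. Since $u^*f=f^*Qf\ge\|Qf\|^2=1$ and $u^*(L+L^T)u=\epsilon-1$, we get $\gamma\ge\epsilon$. The second inequality in (10) follows from $u=B^{1/2}(B^{1/2}h)$.

Let $\psi=u^*L^Tu=(\epsilon-1-u^*Su)/2$, where $u^*Su$ is purely imaginary. Then $\gamma=(1-\lambda^{-1})\psi$, so $\psi\neq0$ and
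$$|\lambda|^{-2}=\frac{|\psi-\gamma|^2}{|\psi|^2}=1+\frac{\gamma(\gamma-\epsilon+1)}{|\psi|^2}\ge1+\frac\gamma{|\psi|^2}.$$
Thus $|\lambda|<1$. Using $\ln(1+s)\ge s/(1+s)$ and $(\epsilon-1)^2\le1+\nu\gamma$, we find
$$\frac1{\ln(1/|\lambda|)}\le2+\frac{2|\psi|^2}\gamma\le2+\frac12\Big(\nu+\|B\|+\frac{|u^*Su|^2}\gamma\Big).$$
Apply (B) with an eigenvalue of largest modulus. The iterates within a pass obey the same rate, because the updates are Lipschitz. If all eigenvalues vanish, then $\tau=0$. ∎

**Theorem 5.** *Under the cyclic rule,*
$$\mathbb E[\tau\mathbf 1_G]\le2+\frac\nu2+\frac\Lambda\rho\Big(\frac w2+3\nu^{3/2}\ell\Big).$$

*Proof.* We have $|u^*Su|\le\|u\|_1^2\le\nu$. Together with (10), this gives $|u^*Su|^2/\gamma\le\nu F(S)$. Take expectations in (11) and use Lemma 2 and Theorem 2. ∎

**Theorem 6.** *Under the shuffled rule,*
$$\mathbb E[\tau\mathbf 1_G]\le2+5\nu+\frac\Lambda\rho\Big(\frac w2+64\nu\ell\Big).$$

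*Proof.* Generate the order by sorting independent uniform variables $t_i\in[0,1]$. Then $S$ has blocks $\operatorname{sgn}(t_i-t_j)\mathrm{Id}$. As in the Hoeffding decomposition, we remove the linear part. Let $S'$ have blocks $s'_{ij}\mathrm{Id}$, where
$$s'_{ij}=\operatorname{sgn}(t_i-t_j)-2(t_i-t_j).$$
For $i\ne j$, the variable $s'_{ij}$ is uniform on $[-1,1]$, even conditionally on $t_i$ or on $t_j$. So the $s'_{ij}$ with $i<j$ are centered and uncorrelated, with variance $1/3$. By (10),
$$|u^*(S-S')u|\le4\Big\|\sum_i(t_i-\tfrac12)u_i\Big\|\,\Big\|\sum_ju_j\Big\|\le2\sqrt{\nu\gamma}. \tag{13}$$

Define
$$S'_\kappa=\sum_{i<j,\ i,j\in J_\kappa}s'_{ij}A^{ij},\qquad\Theta^2=\sum_\kappa\kappa F(S'_\kappa)^2.$$
The order is independent of $a$, so Theorem 3 gives $\mathbb E\Theta^2\le16\Lambda^2\nu\ell^2/\rho^2$. At most $\kappa$ indices lie outside $J_\kappa$, and hence
$$|u^*S'u|\le2\sqrt{\kappa\nu}+\gamma\Theta/\sqrt\kappa .$$
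For $\kappa=1$ the first term can be omitted, because $J_1$ contains all indices on $G$.

Put $s=\gamma\Theta/\sqrt\nu$. Take $\kappa=1$ if $s<1$, and $\kappa\in[s,2s)$ otherwise. In both cases $|u^*S'u|^2\le16\gamma\Theta\sqrt\nu$. With (13), we obtain
$$|u^*Su|^2/\gamma\le8\nu+32\sqrt\nu\,\Theta.$$
Taking expectations in (11) completes the proof. ∎

Theorems 4, 5 and 6 prove Theorem 1(i).

## 6 Lower bounds for Dykstra type algorithms

From now on $\rho\le c/D_{\rm cyc}$ with $c$ small enough. In particular, (2) gives $\mathbb P(G^c)\le1/100$.

### 6.1 Slow modes on halfspaces

Let $X_j=\{x:\langle u_j,x\rangle\le1\}$ for $j\le m'$, where the $u_j$ are unit vectors with Gram matrix $\Gamma$. Let the other $m-m'$ sets be $\mathbb R^n$. Then $y_j^k=\alpha_j^ku_j$, and (3) becomes
$$\alpha_j\leftarrow\max\{0,\ \alpha_j+b_j-(\Gamma\alpha)_j\},\qquad b_j=\langle u_j,v-a_j\rangle-1. \tag{14}$$

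It is not enough to exhibit a slow eigenvalue, because the nonlinear initial phase of (14) might remove the slow component. We exclude this by taking a transcendental parameter.

Let $\Gamma(t)=\Gamma_0+t\Gamma_1$, where $\Gamma_0$ and $\Gamma_1$ have algebraic entries. Assume that $\Gamma(t)$ is positive semidefinite with unit diagonal for $t\in[0,1/2]$. We take $\Gamma=\Gamma(\eta)$ with $\eta\in(0,1/2)$ transcendental. Let $H(t)$ be the principal submatrix of $\Gamma(t)$ on the active set $I$.

For a symmetric circulant matrix $(h_{i-j})$ of size $N$, we put $\omega=\exp(2\pi\mathrm i/N)$ and $\chi(z)=\sum_{j=0}^{N-1}h_jz^j$. We index its eigenvalues as $\lambda_j=\chi(\omega^j)$.

**Lemma 4.** *Almost surely on $G$, the following implications hold.*

*(i) If $|I|=2$ and the off-diagonal entry of $H(t)$ is $1-t$, then $\tau\ge1/(4\eta)$ under each rule.*

*(ii) Suppose the rule is cyclic or shuffled and $N=|I|\ge60$. Suppose that $H(t)$, with $I$ listed in the order of visits, is circulant, and that for all $t\in[0,1/2]$ its eigenvalues satisfy*
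$$\lambda_0\ge N/2,\qquad\lambda_1=t,\qquad0\le\lambda_j\le1/2\quad(j\ne0).$$
*Then $\tau\ge N^2/(2048\eta)$.*

*Proof.* By Lemma 1, $\alpha^k\to\bar\alpha$, where $\bar\alpha_I=H(\eta)^{-1}b_I>0$. For $j\notin I$, the inequality $b_j\le(\Gamma\bar\alpha)_j$ is almost surely strict, since $b$ has a density. So after finitely many steps, the inactive coordinates stay zero and the active updates are never truncated. The error $\varepsilon=\alpha_I-\bar\alpha_I$ then follows the Gauss–Seidel iteration for $H(\eta)$. Its norm is comparable to $\|x^k-x^*\|$, because the active normals are linearly independent.

A *history* consists of the set $I$, a finite sequence of indices, and the branch of (14) taken at each of these steps. There are countably many histories. At the end of a given history,
$$\varepsilon=W(\eta)b-H(\eta)^{-1}b_I, \tag{15}$$
where $W$ is a matrix polynomial with algebraic coefficients.

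Let $f\in\ker H(0)$, extended by zero outside $I$. Then $\Gamma_0f=0$, since $\Gamma_0\succeq0$. At $b=\Gamma(\eta)f$, the linear map (15) takes the value $g(\eta)$, where
$$g(t)=W(t)\Gamma(t)f-f_I,\qquad g(0)=-f_I. \tag{16}$$

(i) Take $f_I=(1,-1)$. As $\eta$ is transcendental, $g(\eta)\ne0$. So the map (15) is nonzero for every history, and almost surely $\varepsilon$ never vanishes.

In the final phase, a visit to one active set replaces its error by $-(1-\eta)$ times the other error. After the first such visit, each visit multiplies $\|\varepsilon\|_\infty$ by $1$ or by $1-\eta$. The first $k$ steps contain $(2+o(1))k/m$ visits, almost surely. Thus
$$\tau\ge\frac1{-2\ln(1-\eta)}\ge\frac1{4\eta}.$$

(ii) *A root near the unit circle.* Interpolation at the roots of unity gives
$$\chi(z)=\frac{1-z^N}N\Big(\frac t{1-z/\omega}+A_t(z)\Big),\qquad A_t(z)=\sum_{j\ne1}\frac{\lambda_j}{1-z\omega^{-j}}. \tag{17}$$
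Let $z=\omega(1+s)$ with $|s|\le1/N$. The term $j=0$ of $A_t$ has modulus at least $N^2/16$, because $|1-z|\le8/N$. If $j$ has circular distance $\delta\geq 1$ from $1$, then $|\omega^j-z|\ge3\delta/N$. So the other terms total at most $N(1+\ln N)/3\le N^2/32$. Therefore
$$|A_t(z)|\ge N^2/32\qquad(0\le t\le1/2). \tag{18}$$

Apply Rouché's theorem on the circle $|s|=64\eta/N^2$. The equation $sA_\eta(\omega(1+s))=\eta$ has a solution $s_0$ with $0<|s_0|<64\eta/N^2$. At $z_0=\omega(1+s_0)$ and $t=\eta$, the bracket in (17) vanishes, so $\chi(z_0)=0$.

We take the real part of this bracket, using $\sum_j\lambda_j=N$ and
$$\operatorname{Re}\frac1{1-z}=\frac12+\frac{1-|z|^2}{2|1-z|^2}.$$
This gives $(|z_0|^2-1)\sum_j\lambda_j|\omega^j-z_0|^{-2}=N$. Keeping only the term $j=1$, we obtain
$$0<\ln|z_0|\le\frac{N|s_0|^2}{2\eta}\le\frac{2048\eta}{N^3}. \tag{19}$$

*Faster convergence forces a linear equation.* Consider the end of a pass in the final phase. Let $\varepsilon_0,\dots,\varepsilon_{N-1}$ be the coordinates of $\varepsilon$ at that time. Let $\varepsilon_N,\varepsilon_{N+1},\dots$ be the values assigned by the subsequent active updates. Then $\sum_{j=0}^{N-1}h_j\varepsilon_{l-j}=0$ for $l\ge N$. As power series,
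$$\chi(z)\sum_{l\ge0}\varepsilon_lz^l=\Psi(z,\eta,\varepsilon),\qquad\Psi(z,t,\varepsilon):=\sum_{l=0}^{N-1}z^l\sum_{j=0}^lh_j(t)\varepsilon_{l-j}.$$
If $\tau<1/(N\ln|z_0|)$, the series converges at $z_0$, and so $\Psi(z_0,\eta,\varepsilon)=0$. By (19), it remains to show that this equation has probability zero for each history.

*The equation is nontrivial.* Write $\chi=\chi_0+t\chi_1$. Then $\chi_0(\omega)=0$ and $\chi_1(\omega)=1$. By (17) and (18), $\chi_0(z_0)\ne0$, and hence $\chi_1(z_0)\ne0$. The rational function $t(z)=-\chi_0(z)/\chi_1(z)$ has algebraic coefficients, with $t(\omega)=0$ and $t(z_0)=\eta$. Therefore $z_0$ is transcendental.

Take $f_l=\omega^{-l}$ in (16), and put $\Phi(z)=\Psi(z,t(z),g(t(z)))$. This is a rational function with algebraic coefficients, regular at $\omega$ and at $z_0$. Moreover,
$$\Phi(\omega)=-\sum_{j=0}^{N-1}(N-j)h_j(0)\omega^j=\omega\chi_0'(\omega)=-A_0(\omega)\ne0.$$
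So $\Phi$ is not identically zero, and consequently $\Phi(z_0)\ne0$. By (15), the expression $\Psi(z_0,\eta,\varepsilon)$ is thus a nonzero complex linear form in $b$. It vanishes only on a proper subspace of $\mathbb R^{m'}$, which has probability zero. ∎

### 6.2 Instances attaining the bounds

We use two circulant matrices of size $N$, both with unit diagonal:
$$H^{\rm eq}(t)=(1-t)\mathbf 1\mathbf 1^T+t\,\mathrm{Id},$$
$$H^{\rm cyc}(t)\ \text{ with }\ \lambda_0=\frac{N+3}2-2t,\quad\lambda_{\pm1}=t,\quad\lambda_j=\frac12\ \text{ otherwise}.$$
The first is the matrix of [16], and has $N-1$ eigenvalues equal to $t$. The second has only two. The noise then acts strongly in just two directions, which lets us take $t$ smaller by a factor $\sqrt N$ while keeping many constraints active. For $N\ge 60$, both satisfy the eigenvalue conditions of Lemma 4(ii).

Given $2\le N\le\nu$ and one of these families, choose $u_1,\dots,u_N\in\mathbb R^n$ with that Gram matrix at $t=\eta$. Repeat each halfspace $\{\langle u_i,x\rangle\le1\}$ exactly $\lfloor m/N\rfloor$ times, listing the groups consecutively. Put $v=(2/\lambda_0)\sum_iu_i$. Then $\langle u_i,v\rangle=2$ and $\|v\|^2=4N/\lambda_0\le8$, so the instance belongs to $\mathcal P(m,n,1,5)$.

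After translation, only the tightest copy in each group can be active. Let $\beta_i$ be the largest $b_j$ in group $i$. Then $\beta_i=\bar\beta+\zeta_i$, where $\bar\beta\ge1$ and the $\zeta_i$ are independent, identically distributed and centered. By (D), their standard deviation is at most
$$\rho_N:=C_1\rho/\sqrt{\ln(em/N)}$$
for an absolute constant $C_1$. Our assumption on $\rho$ ensures that $N^{3/2}\rho_N<1/18$.

**Theorem 7.** *Let $\nu\ge120$. There is an instance in $\mathcal P(m,n,1,5)$ on which the cyclic rule satisfies $\mathbb P(G\text{ and }\tau\ge c\nu^{3/2}\ell/\rho)\ge 1/10$.*

*Proof.* Use $H^{\rm cyc}$ with $N=\nu$ and a transcendental $\eta\in(8\sqrt N\rho_N,9\sqrt N\rho_N)$. Let $P$ be the orthogonal projector onto the eigenspace of $\eta$. It has rank two and diagonal entries $2/N$. By Markov's inequality, with probability at least $1/2$,
$$\|P\zeta\|^2\le8\rho_N^2\qquad\text{and}\qquad\|\zeta\|^2\le4N\rho_N^2.$$
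On this event,
$$\|H^{\rm cyc}(\eta)^{-1}\zeta\|_\infty\le\frac{\sqrt{2/N}\,\|P\zeta\|}\eta+2\|\zeta\|<\frac1{2N}+\frac1{2N}\le\frac{\bar\beta}{\lambda_0}.$$
Hence $H^{\rm cyc}(\eta)^{-1}\beta>0$, and the tightest copy of every group is active. These copies are visited in the order of their groups. On $G$, Lemma 4(ii) gives $\tau\ge N^2/(2048\eta)\ge c\nu^{3/2}\ell/\rho$. ∎

**Theorem 8.** *(i) For each rule, there is an instance in $\mathcal P(m,n,1,5)$ with $\mathbb P(G\text{ and }\tau\ge c\sqrt{\ln m}/\rho)\ge1/10$.*

*(ii) If $\nu\ge120$, there is an instance in $\mathcal P(m,n,1,5)$ on which the shuffled rule satisfies $\mathbb P(G\text{ and }\tau\ge c\nu\ell/\rho)\ge1/10$.*

*Proof.* Use $H^{\rm eq}$ with a transcendental $\eta\in(8N\rho_N,9N\rho_N)$. The multipliers of the tightest copies satisfy
$$\eta\bar\alpha_i=(\beta_i-\theta)_+,\qquad\theta=(1-\eta)\sum_i\bar\alpha_i.$$
With probability at least $3/4$ we have $\sum_i|\zeta_i|\le4N\rho_N$. We claim that more than $N/2$ groups are then active.

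Suppose not. Then some inactive group has $|\zeta_i|\le8\rho_N$, so $\sum_i\bar\alpha_i\ge\theta\ge1-8\rho_N\ge1/2$. Match each active group $i$ with a distinct inactive group $i'$. Then $\eta\bar\alpha_i\le\beta_i-\beta_{i'}\le|\zeta_i|+|\zeta_{i'}|$. Summing gives $\eta/2\le4N\rho_N$, a contradiction.

For (i), take $N=2$ and apply Lemma 4(i). For (ii), take $N=\nu$. Every principal submatrix of $H^{\rm eq}$, in every order, has the same form as $H^{\rm eq}$. So on $G$, Lemma 4(ii) gives $\tau\ge(\nu/2)^2/(2048\eta)\ge c\nu\ell/\rho$. ∎

It remains to obtain the term $\sqrt q$.

**Theorem 9.** *If $q\ge4$, there is a polyhedral instance in $\mathcal P(m,n,q,5)$ on which each rule satisfies $\mathbb P(G\text{ and }\tau\ge c\sqrt q/\rho)\ge1/10$.*

*Proof.* Let $J=\lfloor q/2\rfloor-1$ and $\eta=\rho/\sqrt J$. Split the first $2J+2$ coordinates of $x$ into scalars $t_1,t_2$ and vectors $x_{(1)},\dots,x_{(J)}\in\mathbb R^2$. Take unit vectors $u_1,u_2\in\mathbb R^2$ with $\langle u_1,u_2\rangle=1-\eta$, and put
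$$X_i=\Big\{x:\ t_i+\frac1{\sqrt J}\sum_{j=1}^J|\langle u_i,x_{(j)}\rangle|\le2\Big\},\qquad i=1,2.$$
These sets contain the unit ball. Let the other sets be $\mathbb R^n$. Let $v$ have $t_1=t_2=7/2$ and all other coordinates zero.

Every point that the algorithm projects onto $X_i+a_i$ has $t_i=7/2$. On $G$, its projection has $t_i\le5/2$. So the Lagrange multiplier $\mu$ of this projection is at least $1$.

Fix a plane $j$, and put $b_i=-\langle u_i,(a_i)_{(j)}\rangle$. The component of $y_i$ in this plane is $\alpha_iu_i$. A visit to set $i$ replaces $\alpha_i$ by $b_i-(1-\eta)\alpha_{3-i}$, truncated to $[-\mu/\sqrt J,\mu/\sqrt J]$. Without truncation, the fixed point is
$$\bar\alpha_{1,2}=\frac{b_1+b_2}{2(2-\eta)}\pm\frac{b_1-b_2}{2\eta}.$$

The variables $b_1\pm b_2$ are independent centered normals of variance $2\rho^2$. So the event
$$|b_1+b_2|\le\frac1{2\sqrt J},\qquad|b_1-b_2|\le\frac\rho{2J}$$
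has probability at least $\frac12\cdot\frac1{4J}$. The planes are independent, so this event occurs in some plane with probability at least $1-\exp(-1/8)>0.11$.

In such a plane, $0<|\bar\alpha_i|\le1/(2\sqrt J)$ almost surely. An untruncated step does not increase $\|\alpha-\bar\alpha\|_\infty$, and initially $\alpha=0$. By induction, $|\alpha_i|\le1/\sqrt J$ throughout, and on $G$ truncation never occurs. The error in this plane therefore never vanishes, and it evolves as in the proof of Lemma 4(i). Hence $\tau\ge1/(4\eta)=\sqrt J/(4\rho)$. ∎

*Proof of Theorem 1(ii).* The quantity $D$ is a sum of two terms, so it suffices to attain each separately and choose the instance for the larger one. Theorems 7 and 8 give the second term. When $\nu<120$, this term is at most $C\sqrt{\ln m}$ for every rule, and Theorem 8(i) applies. Theorem 9 gives the term $\sqrt q$ when $q\ge4$. When $q<4$, that term is at most a constant multiple of the second. ∎
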